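# Low-Variance Estimation of the Trace of the Laplacian Pseudo-inverse from One Run of Wilson's Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Kemeny's constant $\kappa$ of a connected undirected graph is the trace of the pseudo-inverse $\mathcal L^\dagger$ of its normalized Laplacian. Liao et al. estimate it by the number of steps of Wilson's algorithm minus the length of an independent absorbed walk. A walk with the same law is already stored in the stacks of the run, and we ask what is gained by subtracting that walk instead.

Draw the root and the first three sources independently from the stationary distribution. Let $W$ be the total number of steps and $\ell_1,\ell_2,\ell_3$ the lengths of the first three walks. We prove that $W-\ell_1-\ell_2+2\ell_3$ has mean $\kappa$ and variance $O(\|\mathcal L^\dagger\|_F^2)$, with an absolute constant. On regular expanders this lowers the variance from $\Omega(n^2)$ to $O(n)$.

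The result holds for every finite irreducible reversible chain. It gives relative error $\epsilon$ in $O(\kappa+t_{\rm rel}/\epsilon^2)$ simulated steps with probability $3/4$, without knowledge of the relaxation time $t_{\rm rel}$. This is worst-case optimal among algorithms that work for all such chains and use only simulated steps and stationary samples. The main ingredient is that a stationary walk hits the random spanning tree path between two stationary nodes in expected time $O(\|\mathcal L^\dagger\|_F)$.

## 1 Introduction

Let $G$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges, adjacency matrix $A$ and degree matrix $D$. Its normalized Laplacian $\mathcal L=I-D^{-1/2}AD^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We use three norms of the pseudo-inverse:
$$\kappa=\operatorname{Tr}\mathcal L^\dagger=\sum_{i\ge2}\frac1{\lambda_i},\qquad \sigma=\|\mathcal L^\dagger\|_F=\Big(\sum_{i\ge2}\frac1{\lambda_i^2}\Big)^{1/2},\qquad t_{\rm rel}=\frac1{\lambda_2}. \tag{1}$$
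They satisfy $t_{\rm rel}\le\sigma\le\kappa$ and $\sigma^2\le\kappa\,t_{\rm rel}$. The first is Kemeny's constant (KC), the mean time for a random walk to reach a target drawn from the stationary distribution $\pi$. It is a standard measure of connectivity.

Liao, Li, Dai, Chen and Wang [1] estimate $\kappa$ by $y_1-y_2$. Here $y_1$ counts the steps of Wilson's algorithm [2] rooted at a landmark $v$, and $y_2$ counts the steps of a walk from $\pi$ to $v$. They observe that the stacks of Wilson's algorithm contain such a walk from every source, which they call a *loop-included path*. Their algorithm draws a fresh walk instead, since this has the same law and saves memory.

However, both terms are noisy. On a regular expander, $y_1-y_2$ has standard deviation $\Omega(\kappa)$ for every landmark. This suggests a question about the joint law of the run and its loop-included path.

> *If the subtracted walk is read from the same stacks, how much of the noise cancels?*

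We show that, for a stationary root, the remaining error is $O(\sigma)$ in expectation on every graph. No stacks need to be stored, because the loop-included path from $s$ is the first walk of a run that starts at $s$. Our contributions are as follows.

**New theoretical results.** We use a random branch of the spanning tree in place of a single landmark. For every root, the inverse of the resulting Laplacian submatrix gives unbiased estimates of all elementary symmetric functions of the eigenvalues of $\mathcal L^\dagger$ (Theorem 1). If both ends of the branch are stationary, an independent stationary walk hits it in expected time at most $300\sigma$ (Theorem 2). It follows that two stationary nodes are at expected distance $O(\sigma)$ in the random spanning tree, with no assumption on the degrees.

**A novel algorithm.** An exact identity lets us replace the second walk, whose length has a heavy tail, by twice the third. The resulting estimator is unbiased, takes $2\kappa$ steps in expectation, and has variance $O(\sigma^2)$ (Theorem 3). For comparison, a Gaussian trace probe has variance $2\sigma^2$ and needs a Laplacian solve. With a constant spectral gap, one run of $O(n)$ expected steps has relative root-mean-square error $O(n^{-1/2})$.

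**Matching bounds.** For every finite irreducible reversible chain, $O(\kappa+t_{\rm rel}/\epsilon^2)$ simulated steps give relative error $\epsilon$ with probability $3/4$ (Theorem 4). Both terms are needed in the worst case by algorithms that only sample from the chain and receive no spectral information (Theorem 5).

## 2 Preliminaries

Let $c_{uw}=c_{wu}\ge0$ be the weights of a connected graph on $V$, with loops allowed. Put $c_u=\sum_wc_{uw}$ and $L=\operatorname{diag}(c_u)-(c_{uw})$. Let $\pi$ be a positive probability vector and $\Pi=\operatorname{diag}(\pi)$.

A step of the walk $X$ moves from $u$ to $w$ with probability $c_{uw}/c_u$. For the analysis, each step takes an independent exponential time of mean $\pi_u/c_u$. The generator is then $-\Delta$, where $\Delta=\Pi^{-1}L$. We define $\kappa,\sigma,t_{\rm rel}$ by (1) from the eigenvalues of $\Delta$. Two cases matter.

* **Kemeny's constant.** For an irreducible chain $P$ that is reversible with respect to $\pi$, take $c_{uw}=\pi_uP_{uw}$. Then $\Delta=I-P$, and each step has mean duration 1.
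* **Kirchhoff index.** Take $\pi_u=1/n$ and $c=A/n$. Then $\Delta=D-A$ and $\kappa=\operatorname{Tr}(D-A)^\dagger$.

We write $\pi(f)=\sum_u\pi_uf(u)$ and $\|f\|^2=\pi(f^2)$. The letter $C$ denotes absolute constants that may change from line to line.

**Landmark sets.** For nonempty $S\subseteq V$, let $L_S$, $\Pi_S$ and $\Delta_S$ omit the rows and columns in $S$. Let $N_S=\Delta_S^{-1}$, padded with zeros, have eigenvalues $g_1\ge\dots\ge g_n\ge0$. With $\tau_S$ the hitting time of $S$, put
$$\psi_S(u)=\mathbb E_u\tau_S=(N_S\vec1)(u),\qquad H(S)=\pi(\psi_S),\qquad T(S)=\operatorname{Tr}N_S,\qquad g(S)=g_1 .$$
The function $H$ does not increase when $S$ grows. Paths and trees in these formulas stand for their node sets.

**Wilson's algorithm.** The algorithm receives a root set $S$ and a list of sources containing every node. From each source in turn, it walks until it meets the nodes collected so far. It then collects the loop-erasure of that walk, called a *branch*. A source that is already collected gives a walk of length zero.

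Write $c(F)$ for the product of the weights in an edge set $F$, and put $Z_S=\det L_S$, with $Z_V=1$. By the matrix-tree theorem, $Z_S=\sum_Fc(F)$, summed over the spanning forests with exactly one node of $S$ in each tree. Wilson's theorem [2] states that each such forest is output with probability $c(F)/Z_S$, for every list of sources. We write $Z=Z_{\{v\}}$ for the total weight of the spanning trees.

The next two lemmas are standard (see [3, 4, 5, 6]). We prove them in the form needed here.

**Lemma 1.** *Let $S\ne\emptyset$.*

*(a) The duration of Wilson's algorithm with root set $S$ is independent of the output forest. It has the law of $\sum_ig_iE_i$, where the $E_i$ are independent exponentials of mean 1.*

*(b) $g_i\le1/\lambda_i$ for $i\ge2$. Hence $\operatorname{Tr}N_S^2\le g(S)^2+\sigma^2$.*

*(c) $H(S)\le\|\psi_S\|\le g(S)\le H(S)+\sigma$, and $\operatorname{Var}_\pi\psi_S\le\sigma H(S)$.*

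*(d) If $S\neq V$, $q>0$ and $h(u)=\mathbb E_ue^{-q\tau_S}$, then $h^T(L+q\Pi)h=q\,\pi(h)\le(1+q\sigma)/H(S)$.*

*Proof.* (a) Killing the walks at rate $q$ is the same as adding a root joined to each $u$ with weight $q\pi_u$. By Wilson's theorem, the probability that no walk is killed and the output is $F$ equals
$$\frac{c(F)}{\det(L_S+q\Pi_S)}=\frac{c(F)}{Z_S}\prod_i\frac1{1+qg_i}.$$
This probability is the Laplace transform of the duration, restricted to the output $F$.

(b) This is Cauchy interlacing.

(c) The first two inequalities follow from $\psi_S=N_S\vec1$. If $f$ vanishes on $S$, then $f^TL\psi_S=\pi(f)$. Hence $\psi_S^TL\psi_S=H(S)$, and Cauchy–Schwarz gives
$$\pi(f)^2\le H(S)\,f^TLf. \tag{2}$$
The Poincaré inequality gives $\operatorname{Var}_\pi f\le\sigma f^TLf$. Applying it to $\psi_S$ proves the variance bound. Adding it to (2) proves the bound on $g(S)$.

(d) The vector $(L+q\Pi)h$ vanishes off $S$, and $\vec1-h$ vanishes on $S$. This gives the equality. It also shows that $h$ minimizes the quadratic form among functions equal to 1 on $S$. Compare with $\vec1-\psi_S/H(S)$ and use (c). ∎

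Let $\eta=(u_0,\dots,u_k)$, $k\ge0$, be a self-avoiding path, and put $\pi_\eta=\pi_{u_0}\pi_{u_k}$. Writing $\mathrm{LE}$ for loop-erasure, define
$$\mu_S(\eta)=\mathbb E_\pi\int_0^{\tau_S}\mathbf 1\{\mathrm{LE}(X[0,t])=\eta\}\,dt .$$
The measure $\mu_S$ has total mass $H(S)$.

**Lemma 2.** *If $\eta$ avoids $S$, then $\mu_S(\eta)=\pi_\eta\,c(\eta)Z_{S\cup\eta}/Z_S$. In particular, $\mu_S$ is invariant under path reversal.*

*Proof.* Split the walk at its last visits to $u_0,\dots,u_k$. Put $B_i=S\cup\{u_0,\dots,u_{i-1}\}$. The closed walks at $u_i$ that avoid $B_i$ have total probability weight $c_{u_i}(L_{B_i}^{-1})_{u_iu_i}=c_{u_i}Z_{B_{i+1}}/Z_{B_i}$. Multiply these by the initial probability $\pi_{u_0}$, the step probabilities $c_{u_iu_{i+1}}/c_{u_i}$, and the final mean holding time $\pi_{u_k}/c_{u_k}$. ∎

## 3 New theoretical results

Let $s_0,s_1,s_2,s_3$ be independent samples from $\pi$. Run Wilson's algorithm with root $s_0$ and first sources $s_1,s_2,s_3$. Let $S_j$ be the subtree collected after $j$ walks. Thus $S_1$ is the tree path from $s_1$ to $s_0$, and $S_2$ is the subtree spanned by $s_0,s_1,s_2$.

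We first relate the spectrum to these sets. We then prove an exchange symmetry and use it to bound their hitting times.

### 3.1 Relating the pseudo-inverse to random branches

For a spanning forest with $k$ trees, let $p_1,\dots,p_k$ be the $\pi$-masses of the trees, so that $\sum_ip_i=1$. For a symmetric function $f$, put
$$[f]_k=\frac1Z\sum_{F\text{ with }k\text{ trees}}c(F)\,f(p_1,\dots,p_k).$$
Let $e_k$ be the $k$-th elementary symmetric function, applied to the eigenvalues when its argument is a matrix. The matrix-forest theorem [7] states that $\det(L+q\Pi)=\sum_Fc(F)\prod_i(qp_i)$, summed over all spanning forests. Dividing by the linear term $qZ$ gives
$$e_k(1/\lambda_2,\dots,1/\lambda_n)=[p_1\cdots p_{k+1}]_{k+1}. \tag{3}$$

**Lemma 3.** *For $j=0,1,2$ and $k\ge1$,*
$$\mathbb E\,e_k(N_{S_j})=\Big[p_1\cdots p_{k+1}\sum_ip_i^{\,j}\Big]_{k+1}, \tag{4}$$
$$\mathbb E\,H(S_j)=\big[p_1^{j+1}p_2^2+p_1^2p_2^{j+1}\big]_2, \tag{5}$$
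$$\mathbb E\big(T(S_2)H(S_2)-\|\psi_{S_2}\|^2\big)=\Big[p_1p_2p_3\sum_{i\ne l}p_i^2p_l\Big]_3. \tag{6}$$

*Proof.* Given $s_0,\dots,s_j$, a minimal subtree $S$ containing them equals $S_j$ with probability $c(S)Z_S/Z$. Jacobi's identity for complementary minors gives
$$e_k(N_S)=\sum_{U\subseteq V\setminus S,\ |U|=k}\frac{Z_{S\cup U}}{Z_S}\prod_{u\in U}\pi_u .$$
In the expectation, the factor $Z_S$ cancels. Adding the edges of $S$ to a forest counted by $Z_{S\cup U}$ produces a forest with $k+1$ trees. One tree contains $s_0,\dots,s_j$, and each other tree contains one node of $U$. Every such forest arises once. Summing over the marked nodes gives (4).

For (5), expand $H(S)=\sum_\eta\mu_S(\eta)$ by Lemma 2, and add the edges of both $S$ and $\eta$. Now one tree has $j+1$ marked nodes and the other has two.

For (6), use the rank-one update $N_{S\cup\{u\}}=N_S-N_S(\cdot,u)N_S(u,\cdot)/N_S(u,u)$. With reversibility it gives
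$$T(S)H(S)-\|\psi_S\|^2=\sum_{u\notin S}N_S(u,u)H(S\cup\{u\})=\sum_{u,\eta}\pi_u\pi_\eta\,c(\eta)\frac{Z_{S\cup\{u\}\cup\eta}}{Z_S},$$
where $\eta$ avoids $S\cup\{u\}$. The same argument now produces three trees with three, two and one marked nodes. ∎

**Theorem 1.** *For every landmark $v$ and every $z$,*
$$\mathbb E\big(\det(I+zN_{S_1})\mid s_0=v\big)=\prod_{i\ge2}\Big(1+\frac z{\lambda_i}\Big).$$
*In particular, the time that Wilson's algorithm spends after its first walk has mean $\kappa$ for every root.*

*Proof.* Repeat the proof of (4) with $j=1$ and $s_0=v$ fixed. The tree containing $v$ must contain $s_1$, so each tree contributes one factor $p_i$. Apply (3). The last claim follows from the coefficient of $z$ and Lemma 1(a). ∎

### 3.2 An exchange symmetry for branches

For disjoint self-avoiding paths $\eta,\eta'$, put
$$M(\eta,\eta')=\Pr(S_1=\eta)\,\mu_\eta(\eta'),\qquad \theta(\eta,\eta')=\Pr{}_\pi(\tau_\eta<\tau_{\eta'}).$$
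Here $\eta$ is the finished first branch, and $\eta'$ is the loop-erasure of the second walk while it is still running. These two paths play symmetric roles.

**Lemma 4.** *We have $M(\eta,\eta')=M(\eta',\eta)$. For every function $f$ on paths,*
$$\mathbb E\big(f(S_1)H(S_1)\big)=\mathbb E\sum_{\eta'}\mu_{S_1}(\eta')f(\eta'), \tag{7}$$
$$\mathbb E\big(f(S_1)H(S_2)\big)=\sum_{\eta,\eta'}M(\eta,\eta')f(\eta)\,\theta(\eta,\eta'). \tag{8}$$

*Proof.* By Lemma 2,
$$M(\eta,\eta')=\pi_\eta\pi_{\eta'}\,c(\eta)c(\eta')\,Z_{\eta\cup\eta'}/Z,$$
which is symmetric. The two sides of (7) are the sums of $f(\eta)$ and $f(\eta')$ against $M$.

Given $S_1=\eta$, the second branch is a specified path $\xi$ from a node $s$ to $\eta$ with probability $\pi_sc(\xi)Z_{\eta\cup\xi}/Z_\eta$. If $\eta'$ avoids $\eta\cup\xi$, then
$$\pi_sc(\xi)\frac{Z_{\eta\cup\xi}}{Z_\eta}\;\mu_{\eta\cup\xi}(\eta')=\mu_\eta(\eta')\;\pi_sc(\xi)\frac{Z_{\eta\cup\eta'\cup\xi}}{Z_{\eta\cup\eta'}} .$$
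The factor multiplying $\mu_\eta(\eta')$ is the probability that a branch from $\pi$ to the root set $\eta\cup\eta'$ equals $\xi$. Its sum over the branches that end in $\eta$ is $\theta(\eta,\eta')$. This proves (8). ∎

### 3.3 Loop-erased paths are rarely hard to hit

To use (7), we bound the time during which the loop-erasure $\eta$ of a walk has $H(\eta)>x$. In this subsection, fix $q=1/\sigma$ and let $\zeta$ be an independent exponential time of rate $q$. The matrix $R=(L+q\Pi)^{-1}$ is symmetric and entrywise nonnegative. Define
$$\Phi(u)=\mathbb E_u\int_0^\zeta R(u,X_t)\,dt=\sum_w\pi_wR(u,w)^2 .$$
Then
$$\pi(\Phi)=\operatorname{Tr}(\Delta+qI)^{-2}\le q^{-2}+\sigma^2=2\sigma^2. \tag{9}$$

The next proof adapts a comparison of two continuations due to Lyons, Peres and Schramm [8]. We apply it only at times when the current path is hard to hit, which yields a small-probability estimate.

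**Lemma 5.** *Let $\eta_0$ be any self-avoiding path, and start $X$ at its last node. Let $\eta_t$ be the loop-erasure of $\eta_0$ followed by $X[0,t]$. For $x,\Lambda>0$,*
$$\mathbb E\int_0^\zeta\mathbf 1\{H(\eta_t)>x,\ \Phi(X_t)\le\Lambda\}\,dt\le\frac{16\Lambda}x .$$

*Proof.* Let $w_t$ be the indicator and $J$ the left side. Let $B$ be the longest initial segment of $\eta_\zeta$ with $H(B)>x$. Let $h_B(u)$ be the probability that a fresh walk from $u$, killed at rate $q$, hits $B$. If no such segment exists, put $h_B=0$. Lemma 1(d) gives $h_B^T(L+q\Pi)h_B\le2/x$.

Condition on the history up to a time $t<\zeta$ with $w_t=1$. Let $I$ be the first position along $\eta_t$ that is visited by $X[t,\zeta]$. The segment of $\eta_t$ up to position $I$ is never erased. Its $H$-value exceeds $x$, so it is contained in $B$.

An independent killed walk from $X_t$ defines a position $I'$ with the same conditional law. We have $I'\le I$ with probability at least $1/2$, and in that case the independent walk hits $B$. So the conditional mean of $h_B(X_t)$ is at least $1/2$.

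Put $\rho(u)=\int_0^\zeta w_t\mathbf 1\{X_t=u\}\,dt$. Integrating over $t$ and applying Cauchy–Schwarz gives
$$\frac J2\le\mathbb E\,\rho^Th_B\le\Big(\frac2x\,\mathbb E\,\rho^TR\rho\Big)^{1/2}.$$
By the Markov property,
$$\mathbb E\,\rho^TR\rho\le2\,\mathbb E\int_0^\zeta w_t\int_t^\zeta R(X_t,X_{t'})\,dt'\,dt=2\,\mathbb E\int_0^\zeta w_t\Phi(X_t)\,dt\le2\Lambda J .$$
Thus $J^2/4\le4\Lambda J/x$. ∎

**Lemma 6.** *For every nonempty $S$ and every $x>0$,*
$$\mu_S\{\eta:H(\eta)>x\}\le\frac{64\sigma}x\big(\sigma+H(S)\big)+12\sigma\sqrt{\frac{H(S)}x}.$$

*Proof.* By reversal invariance, we lose at most a factor 2 by counting only paths with $\Phi(\text{last node})\le\Phi(\text{first node})$.

Fix the first node $s$, and cut time into intervals by an independent Poisson process of rate $q$. The expected number of intervals that begin before $\tau_S$ is at most $1+\psi_S(s)/\sigma$. Apply Lemma 5 at the start of each one, with $\Lambda=\Phi(s)$. The expected time counted from $s$ is then at most
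$$\frac{16\Phi(s)}{x\sigma}\big(\sigma+\psi_S(s)\big).$$
It is also at most $\psi_S(s)$. Hence it is at most $\phi(s)(\sigma+\psi_S(s))$, where $\phi=\min\{1,16\Phi/(x\sigma)\}$.

By (9), $\pi(\phi^2)\le\pi(\phi)\le32\sigma/x$. Lemma 1(c) now gives
$$\pi\big(\phi\,(\sigma+\psi_S)\big)=\pi(\phi)\big(\sigma+H(S)\big)+\operatorname{Cov}_\pi(\phi,\psi_S)\le\frac{32\sigma}x\big(\sigma+H(S)\big)+\sqrt{\frac{32\sigma^2H(S)}x}.$$
Multiply by 2. ∎

### 3.4 Hitting times of the first two branches

**Theorem 2.** *With $s_0,s_1,s_2$ independent and distributed as $\pi$,*
$$\mathbb E\,H(S_1)=2\,\mathbb E\,H(S_2)\le300\,\sigma\qquad\text{and}\qquad\mathbb E\,g(S_2)^2\le C\sigma^2 .$$

*Proof.* Since $p_1+p_2=1$, formula (5) shows that $\mathbb EH(S_1)$ and $2\,\mathbb EH(S_2)$ both equal $[2p_1^2p_2^2]_2$.

*First moment.* Put $\bar H=\mathbb EH(S_1)$. By (7), Lemma 6 and Jensen's inequality,
$$\mathbb E\big(H(S_1);\,H(S_1)>x\big)\le\frac{64\sigma}x(\sigma+\bar H)+12\sigma\sqrt{\bar H/x}. \tag{10}$$
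The left side is at least $\bar H-x$. Taking $x=128\sigma$ gives $\bar H/2\le128.5\,\sigma+1.07\sqrt{\sigma\bar H}$, which forces $\bar H\le300\sigma$.

The left side of (10) is therefore at most $C\sigma\min\{1,\sqrt{\sigma/x}\}$. Integrating against $\frac14x^{-3/4}dx$ yields
$$\mathbb E\,H(S_1)^{5/4}\le C\sigma^{5/4}. \tag{11}$$

*Second moment.* Since $H(S_2)\le H(S_1)$, formula (8) gives
$$\mathbb E\,H(S_2)^2\le\sum_{\eta,\eta'}M(\eta,\eta')\,H(\eta)\,\theta(\eta,\eta').$$
Write $a=\sigma+H(\eta)$ and $b=\sigma+H(\eta')$. We claim that
$$H(\eta)\,\theta(\eta,\eta')\le24\max\{a,b\}^{1/4}\min\{a,b\}^{3/4}. \tag{12}$$
This is clear for $a\le b$, so let $a>b$. For any $t>0$,
$$\theta(\eta,\eta')\le\Pr{}_\pi(\tau_\eta\le t)+\Pr{}_\pi(\tau_{\eta'}>t)\le\frac{e(t+\sigma)}{H(\eta)}+e^{-t/b}.$$
The first term comes from Markov's inequality and Lemma 1(d) with $q=1/t$. The second comes from the spectral theorem and $g(\eta')\le b$. Taking $t=b\log(ea/b)$ gives $H(\eta)\theta(\eta,\eta')\le6b\log(ea/b)$, which implies (12).

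By (12) and the symmetry of $M$,
$$\mathbb E\,H(S_2)^2\le48\sum_\eta\Pr(S_1=\eta)\,a^{1/4}\sum_{\eta':\,b\le a}\mu_\eta(\eta')\,b^{3/4}. \tag{13}$$
For $\sigma\le y\le a$ we have $\mu_\eta\{b>y\}\le152\,\sigma a/y$. If $y\le2\sigma$, this holds because the total mass is at most $a$. Otherwise it follows from Lemma 6 with $x=y/2$. The inner sum in (13) is thus at most
$$\sigma^{3/4}a+\frac34\int_\sigma^ay^{-1/4}\,\frac{152\,\sigma a}y\,dy\le457\,\sigma^{3/4}a .$$
Now (11) gives $\mathbb EH(S_2)^2\le C\sigma^2$. Finally, $g(S_2)\le H(S_2)+\sigma$. ∎

**Corollary 1.** *Let $\mathcal L$ be the normalized Laplacian of a connected weighted graph. Draw a spanning tree with probability proportional to its weight. Draw two independent nodes with probabilities proportional to their weighted degrees. The expected number of tree edges between them is at most $600\|\mathcal L^\dagger\|_F$. For a constant spectral gap this is $O(\sqrt n)$.*

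*Proof.* Use the KC normalization. Deleting a tree edge leaves a forest $F$ with two trees, and that edge separates the two nodes with probability $2p_1p_2$. The total weight of the edges that reconnect $F$ is at most $\min\{p_1,p_2\}\le2p_1p_2$. So the expected distance is at most $[4p_1^2p_2^2]_2=2\,\mathbb EH(S_1)$. ∎

## 4 Algorithms for KC computation

### 4.1 Existing solutions

Random trace probes with a Laplacian solver give relative error $\epsilon$ in time $\tilde O(m/\epsilon^2)$ [9]. Hutch++ [10] reduces the number of solves to $O(1/\epsilon)$ and is applied to KC in [11]. These methods read the whole graph.

Truncated walks [12] need only simulated steps. They are biased, and their guarantees require a truncation length adapted to the spectral gap. Xia and Zhang [13] use a landmark decomposition for directed graphs.

For the estimator of [1], put $H=H(\{v\})$. Independence gives
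$$\operatorname{Var}(y_1-y_2)\ge\operatorname{Var}y_2=2\|\psi_{\{v\}}\|^2-H-H^2\ge H^2-H .$$
On a regular graph, (2) applied to the indicator of $V\setminus\{v\}$ gives $H\ge n-2$. The variance is therefore $\Omega(n^2)$ for every landmark, whereas $\sigma^2=O(n)$ when the spectral gap is constant. A hub can make $H$ smaller than $\sigma$, and we claim no improvement in that case.

### 4.2 A shared-stack sampling algorithm

Let $W$ be the duration of the run in Section 3, and let $\ell_j$ be the duration of its $j$-th walk. Theorem 1 shows that $W-\ell_1$ is unbiased. However, its variance need not be $O(\sigma^2)$.

For example, take $P=\vec1\vec1^T/n$, so that $\sigma^2=n-1$. Cayley's formula for rooted forests shows that $S_1$ has $k$ nodes with probability $\frac kn\prod_{i<k}(1-i/n)$. For $k\le\sqrt n$ this is at least $k/(2n)$, and then $g(S_1)=n/k$. By Lemma 1(a), the variance is at least $\mathbb Eg(S_1)^2=\Omega(n\log n)$.

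The cause is a short first branch, which the second walk takes a long time to find. Theorem 2 gives $\mathbb E\ell_2=2\,\mathbb E\ell_3$, so we can remove that walk without bias. We use
$$K=W-\ell_1-\ell_2+2\ell_3 .$$

**Algorithm 1: SharedWalk**

1. Draw $s_0,s_1,s_2,s_3$ independently from $\pi$. Set $S\leftarrow\{s_0\}$ and $\tilde\kappa\leftarrow0$.
2. Process the pairs $(s,\alpha)=(s_1,0),(s_2,0),(s_3,3)$, followed by $(u,1)$ for each $u\in V$:
   * Walk from $s$ until $S$ is hit. For each step out of a node $w$, add $\alpha\,\pi_w/c_w$ to $\tilde\kappa$.
   * Add the loop-erasure of the walk to $S$.
3. Return $\tilde\kappa$.

**Algorithm details.** Algorithm 1 replaces every holding time in $K$ by its mean. For KC it simply counts steps: it ignores the first two walks and counts the third walk three times. It needs $O(n)$ working memory. By (3) and (4), $\mathbb EW=\mathbb ET(S_0)=2\kappa$, which for KC is the expected number of steps.

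**Algorithm analysis.**

**Theorem 3.** *For every connected weighted graph and every positive probability vector $\pi$,*
$$\mathbb EK=\mathbb E\tilde\kappa=\kappa,\qquad\frac{\sigma^2}{16}\le\operatorname{Var}K\le C\sigma^2,\qquad\operatorname{Var}\tilde\kappa\le\operatorname{Var}K .$$
*Moreover, $\mathbb E|W-\ell_1-\kappa|\le C\sigma$.*

*Proof.* Write $T,H,g,\psi,N$ for the values at $S_2$. Put $W'=W-\ell_1-\ell_2$, so that $K=W'+2\ell_3$ and $\mathbb E(K\mid S_2)=T+2H$.

*Mean.* By (3)–(5),
$$\mathbb E(T+2H)=\big[p_1p_2(p_1^2+p_2^2+2p_1p_2)\big]_2=[p_1p_2]_2=\kappa .$$

*Upper bound.* If $p_1+p_2+p_3=1$, then
$$\sum_ip_i^2+2\sum_{i\ne l}p_i^2p_l=1-6p_1p_2p_3\le1 .$$
So (3), (4) and (6) imply
$$\mathbb E\big(e_2(N)+2TH-2\|\psi\|^2\big)\le[p_1p_2p_3]_3=\frac{\kappa^2-\sigma^2}2 .$$
Substituting $2e_2(N)=T^2-\operatorname{Tr}N^2$ and using Lemma 1(b,c),
$$\operatorname{Var}(T+2H)\le\mathbb E\big(\operatorname{Tr}N^2-\sigma^2+4\|\psi\|^2+4H^2\big)\le9\,\mathbb Eg^2 .$$
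Given $S_2$, the variance of $W'$ is $\operatorname{Tr}N^2\le\sigma^2+g^2$, and the second moment of $\ell_3$ is $2\|\psi\|^2\le2g^2$. Hence $\operatorname{Var}(K\mid S_2)\le2\sigma^2+18g^2$. Theorem 2 now gives
$$\operatorname{Var}K\le2\sigma^2+27\,\mathbb Eg^2\le C\sigma^2 .$$

*Lower bound.* Condition on the spanning tree and on $s_0,\dots,s_3$. Then $\ell_3$ and $W'-\ell_3$ are independent. So the conditional variance of $K=3\ell_3+(W'-\ell_3)$ is at least that of $W'$. By Lemma 1(a), the latter is $Y^2$, where $Y=(\operatorname{Tr}N^2)^{1/2}$.

Lemma 1(b) and the triangle inequality give
$$\sigma\le Y+\sum_{i\ge2}\Big(\frac1{\lambda_i}-g_i\Big)=Y+\kappa-T+g .$$
Since $\kappa-\mathbb ET=2\,\mathbb EH$ and $H\le g\le Y$, we obtain
$$\mathbb EY\ge\sigma/4. \tag{14}$$
Thus $\operatorname{Var}K\ge\mathbb EY^2\ge\sigma^2/16$.

*Remaining claims.* The output $\tilde\kappa$ is the conditional mean of $K$ given the sources and the steps taken. It therefore has the same mean and no larger variance. Finally, $W-\ell_1=K+\ell_2-2\ell_3$, and $\mathbb E\ell_2=2\,\mathbb E\ell_3\le300\sigma$. ∎

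### 4.3 Choosing the sample size

We now work in the KC normalization. An algorithm knows $V$, can draw from $\pi$, and can simulate a step from any node. It receives no other information about $P$. Inequality (14) lets it estimate $\sigma$ from a constant number of runs.

**Theorem 4.** *There is an algorithm with the following guarantee for every finite irreducible reversible chain and every $\epsilon\in(0,1)$. With probability at least $3/4$, it returns a value in $(1\pm\epsilon)\kappa$ and uses*
$$O\Big(\kappa+\frac{\sigma^2}{\kappa\epsilon^2}\Big)=O\Big(\kappa+\frac{t_{\rm rel}}{\epsilon^2}\Big)$$
*steps and stationary samples.*

*Proof.* A pilot trial builds $S_2$ and completes the run twice, independently, generating the exponential holding times itself. It records $K$ for the first completion. It also records $\delta=|W'-W''|$, the difference between the durations of the two completions. A trial costs at most $4\kappa$ steps in expectation.

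Given $S_2$, Lemma 1(a) writes $W'-W''$ as a sum of independent centered Laplace variables. Its second moment is $2Y^2$, and its fourth moment is at most $24Y^4$. Hölder's inequality gives $\mathbb E(\delta\mid S_2)\ge Y/\sqrt3$. By (14), Lemma 1(b) and Theorem 2,
$$\mathbb E\delta\ge\sigma/7,\qquad\mathbb E\delta^2\le C\sigma^2 .$$
Also $\operatorname{Var}K\le C\kappa^2$. So, after a sufficiently large constant number of trials, the averages satisfy
$$\sigma/14\le\bar\delta\le C\sigma,\qquad\kappa/2\le\bar K\le2\kappa$$
with probability at least $11/12$.

Return the mean of $\omega=1+\lceil C'\bar\delta^2/(\epsilon\bar K)^2\rceil$ fresh runs of Algorithm 1, where $C'$ is a large constant. Take $\omega=1$ if $\bar K=0$. After a successful pilot, Chebyshev's inequality bounds the error probability by $1/12$, and $\omega=O(1+\sigma^2/(\epsilon\kappa)^2)$. Markov's inequality bounds the total number of steps, with a further failure probability of $1/12$. ∎

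### 4.4 A matching lower bound

**Theorem 5.** *Let $n\ge2$, $0<p\le1/2$ and $0<\epsilon\le1/6$. The chain $P_p=(1-p)I+p\vec1\vec1^T/n$ has $t_{\rm rel}=1/p$ and $\kappa=(n-1)/p$.*

*Suppose an algorithm in the model of Section 4.3 attains relative error $\epsilon$ with probability at least $3/4$ on every irreducible reversible chain on $n$ nodes. Suppose that on $P_p$ it does so within $r$ steps, with probability at least $3/4$. Then*
$$r\ge\max\Big\{\frac\kappa4,\ \frac{t_{\rm rel}}{72\epsilon^2}\Big\}.$$

*Proof.* Consider the event that the algorithm stops within $r$ steps with an answer valid for $P_p$. It has probability at least $3/4$ under $P_p$. It has probability at most $1/4$ under any irreducible reversible chain that shares no valid answer with $P_p$. Both alternatives below are symmetric, so stationary samples give no information.

First take $P_{p'}$ with $p'=(1-3\epsilon)p$. Each step contributes relative entropy at most
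$$\frac{(p-p')^2}{p'(1-p')}\le36\epsilon^2p .$$
The chain rule and Pinsker's inequality give $1/4\le18r\epsilon^2p$.

Next, $r$ steps of $P_p$ contain at most $pr$ moves between distinct nodes in expectation. So some node $z$ takes part in such a move with probability at most $2pr/n$. Modify the chain by cancelling each move into or out of $z$ with probability $1-\beta$, where $\beta>0$. As $\beta\to0$, its Kemeny constant tends to infinity. The two experiments can be coupled to agree until $z$ takes part in a move. Hence $1/2\le2pr/n$. ∎

**Discussions.** With uniform $\pi$, Algorithm 1 weights a step out of $u$ by $1/\deg(u)$. By Theorem 3, it estimates $\operatorname{Tr}(D-A)^\dagger$, the Kirchhoff index up to normalization, with variance $O(\|(D-A)^\dagger\|_F^2)$.

Our concentration bounds require reversibility and a root drawn from $\pi$. For a fixed landmark we prove only the unbiasedness in Theorem 1. The constants produced by the proofs are large, and we report no experiments.

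## 5 Further related work

**Spanning tree sampling.** Forest formulas for Laplacian pseudo-inverses are developed in [14]. Root counts of random forests estimate $q\operatorname{Tr}(L+qI)^{-1}$ for $q>0$ [15], and [16] reduces their variance. Our estimator needs no regularization. Aldous [17] bounded the diameter of random spanning trees of regular expanders by $\sqrt n$ up to logarithmic factors. Michaeli, Nachmias and Shalev [18] obtained order $\sqrt n$ under assumptions on degree balance, mixing and return probabilities. Corollary 1 concerns the mean distance rather than the diameter, and needs none of these assumptions.

**Loop-erased walk sampling.** Marchal [3] found the law of Wilson's running time, and Avena and Gaudillière [4] treat continuous time. Theorem 3 concerns how this time is divided among the walks. Lyons, Peres and Schramm [8] showed that loop-erasing one of two independent walks with the same transition law reduces their intersection probability by at most a constant factor. Our moment bounds need in addition the tail estimate of Lemma 6 and the symmetry of Lemma 4.

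**Other random walk quantities.** Peres, Sauerwald, Sousi and Stauffer [19] proved that the intersection time of two unerased walks has order $\sigma$ for transitive lazy reversible chains. Ben-Hamou, Oliveira and Peres [20] use weighted intersections to estimate graph parameters. Theorem 2 gives an upper bound of order $\sigma$ when one walk is replaced by a spanning tree path, for all reversible chains and stationary starting points.

## 6 Conclusion

We studied the dependence between a run of Wilson's algorithm and the absorbed walk stored in its stacks. For a reversible chain with a stationary root, removing that walk leaves Kemeny's constant up to an expected error of $O(\|\mathcal L^\dagger\|_F)$. Replacing the second walk by twice the third gives the corresponding variance bound, and a step count that is worst-case optimal in the sampling model. It remains open whether a comparable variance bound holds for nonreversible chains.
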